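\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\dH}{\bar{\bar{H}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\blockdiag}{blockdiag}

\title{A direct proof of the natural gradient updates for Cholesky factors
in Gaussian variational approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural gradient for the Cholesky factor of a Gaussian covariance or
precision matrix has a closed form, which Tan obtained by inverting the
Fisher information using elimination matrices. Other derivations transfer
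the natural gradient from a different parametrization. We prove the full
theorem with neither step. The product rule shows how the Fisher
information acts on a vector, and one substitution then verifies the
natural gradient. The argument treats both factors together, uses only the
first two moments of the Gaussian, and carries over to the sparse factors
used in hierarchical models.
\end{abstract}

\section{Introduction}
Gaussian variational approximation replaces an intractable posterior by a
normal density, which is fitted by maximizing a lower bound on the log
marginal likelihood. It is convenient to work with a Cholesky factor of the
covariance or precision matrix \citep{Titsias2014,Tan2018}, and convergence
is often faster along the natural gradient \citep{Amari1998}. Combining the
two requires solving a linear system in the Fisher information, with
$O(d^2)$ unknowns in dimension $d$. \citet[Theorem~1]{Tan2021} found both
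the Fisher information and the solution in closed form, for either factor.
The proof writes out two Hessians in Kronecker form, and inverts their
negative expectations with the help of five identities of
\citet{Magnus1980}.

Several related derivations are available. For evolution strategies,
\citet{Sun2009} showed that the Fisher information of a triangular factor
is block diagonal, and \citet{Akimoto2012} reduced its inversion to that of
the Jacobian of the covariance matrix. \citet{Glasmachers2010} introduced
local coordinates in which the Fisher information is trivial.
\citet{Lin2021a,Lin2021b} extended such coordinates to structured matrix
groups, including block triangular ones. \citet{Kumar2025} recover Tan's
update of the covariance factor by passing the known natural gradient flow
of the covariance matrix through the derivative of the Cholesky
decomposition \citep{Sarkka2013,Murray2016}. \citet{Cortinovis2026} derive
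an update of the same form for the Kullback--Leibler divergence between two
centered Gaussians.

We prove Tan's theorem by checking that the stated vector solves the linear
system. This requires only the product of the Fisher information with a
vector, which is minus the expected directional derivative of the score.
The score for the factor is a nonrandom matrix times a matrix with mean
zero, so only one term of the product rule survives. The resulting identity
gives the Fisher information, its invertibility and the natural gradient.

The devices we use are known. Writing a perturbation of a matrix $A$ as
$AX$ is the idea behind the relative gradient of \citet{Cardoso1996} and
the local coordinates above. Recovering a triangular $X$ from $X+X^\top$ by
halving the diagonal is the key step in differentiating the Cholesky
decomposition \citep{Sarkka2013,Murray2016}. Obtaining a Hessian-vector
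product as a directional derivative is standard \citep{Pearlmutter1994}.
Our contribution is to combine them into a short, self-contained proof.

Section~\ref{sec:ng} defines the natural gradient.
Section~\ref{sec:chol} states the identity and the theorem, and compares
the proof with earlier ones. Section~\ref{sec:sparse} treats sparse factors
and Section~\ref{sec:concl} concludes. All proofs are in the supplement.

\section{Natural gradient}\label{sec:ng}
Let $q_\lambda(\theta)$ be the $\N(\mu,\Sigma)$ density on $\mathbb{R}^d$,
indexed by a parameter $\lambda$, and write $\ell=\log q_\lambda(\theta)$.
The Fisher information and the natural gradient of an objective
$\mL(\lambda)$ are
\[
F_\lambda=-\E_q(\nabla_\lambda^2\ell),\qquad
\widetilde{\nabla}_\lambda\mL=F_\lambda^{-1}\nabla_\lambda\mL .
\]
The natural gradient update with stepsize $\rho_t$ is
$\lambda^{(t+1)}=\lambda^{(t)}+\rho_t\widetilde{\nabla}_\lambda\mL^{(t)}$,
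where the superscript $(t)$ indicates evaluation at $\lambda^{(t)}$. In
variational inference $\mL$ is the evidence lower bound
$\E_q\{\log p(y,\theta)-\ell\}$, but here it may be any differentiable
function.

\section{Updates for mean and Cholesky factor}\label{sec:chol}
For a $d\times d$ matrix $M$, let $\vc(M)$ list all its entries column by
column, and let $\vech(M)$ list only the $M_{ij}$ with $i\ge j$. Write
$\bar{M}$ for the lower triangular part of $M$, and $\bar{\bar{M}}$ for
$\bar{M}$ with its diagonal halved. We take
$\lambda=(\mu^\top,\vech(A)^\top)^\top$, where $A$ is a nonsingular lower
triangular matrix, in two cases:
\[
\text{(i)}\;\; A=C \text{ with } \Sigma=CC^\top,\qquad\qquad
\text{(ii)}\;\; A=T \text{ with } \Sigma^{-1}=TT^\top .
\]
The diagonal entries of $A$ may have either sign. Every lower triangular
matrix can be written as $AX$ with $X$ lower triangular, so
Lemma~\ref{lem} determines $F_\lambda$ completely.

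\begin{lemma}\label{lem}
In both cases $F_\lambda=\blockdiag(\Sigma^{-1},F_A)$, where for every
lower triangular $X$,
\begin{equation}\label{eq:key}
F_A\vech(AX)=\vech\{A^{-\top}(X+X^\top)\}.
\end{equation}
\end{lemma}

To state the theorem in its original form, define the matrices $K$ and $L$
by $K\vc(M)=\vc(M^\top)$ and $L\vc(M)=\vech(M)$, and let
\[
\mathfrak{I}(A)=L\{(A^{-1}\otimes A^{-\top})K
 +(I_d\otimes A^{-\top}A^{-1})\}L^\top .
\]

\begin{theorem}[\citealp{Tan2021}]\label{thm}
In either case, let $\nabla_{\vech(A)}\mL=\vech(G)$ and
$H=A^\top\bar{G}$. Then $F_\lambda$ is invertible,
\[
F_\lambda=\begin{bmatrix}\Sigma^{-1}&0\\0&\mathfrak{I}(A)\end{bmatrix}
\quad\text{and}\quad
\widetilde{\nabla}_\lambda\mL=
\begin{bmatrix}\Sigma\nabla_\mu\mL\\ \vech(A\dH)\end{bmatrix}.
\]
Consequently, natural gradient ascent takes the form
\[
\mu^{(t+1)}=\mu^{(t)}+\rho_t\Sigma^{(t)}\nabla_\mu\mL^{(t)},\qquad
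A^{(t+1)}=A^{(t)}+\rho_tA^{(t)}\dH^{(t)} .
\]
\end{theorem}

The natural gradient is verified by setting $X=\dH$ in \eqref{eq:key}. The
sum $X+X^\top$ counts the diagonal twice, which undoes the halving, and
$A^{-\top}$ cancels the factor $A^\top$ in $H$. Supplement~\ref{S1} proves
Lemma~\ref{lem} and Theorem~\ref{thm} in full.

\subsection{Comparison with existing derivations}
In \citet{Tan2021}, the Hessian is computed separately for $C$ and $T$. A
three-part lemma then factorizes $\mathfrak{I}(A)$, inverts the
factorization, and simplifies the product of the inverse with the gradient.
Here one directional derivative replaces the two Hessians, and the single
line \eqref{eq:sub} replaces that lemma. The matrices $K$ and $L$ appear
only when we match \eqref{eq:key} to the notation $\mathfrak{I}(A)$.

The derivation in \citet{Kumar2025} is brief because it starts from the
natural gradient for $(\mu,\Sigma)$, where the Fisher information has
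already been computed and inverted. It also needs the derivative of the
Cholesky decomposition and the invariance of the natural gradient under
reparametrization. It gives the update in case (i), but not case (ii) or
the expression for $F_\lambda$. Our proof needs none of these three inputs.

The local coordinates of \citet{Lin2021a} come closest to our argument,
since they perturb $A$ by $AX$ to first order. To obtain Theorem~\ref{thm}
that way, one chooses a triangular local parameter, computes and inverts
its Fisher information, and carries the gradient into the new coordinates.
The natural gradient and the Fisher information must then be carried back.
Identity \eqref{eq:key} is already expressed in the original parameter, so
these transfers are not needed.

\section{Imposing sparsity}\label{sec:sparse}
Suppose that the free entries of $A$ lie in a set
$S\subseteq\{(i,j):i\ge j\}$ containing the diagonal, and that all other
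entries are fixed at zero. Call $S$ \emph{transitive} if $(k,i)\in S$ and
$(i,j)\in S$ imply $(k,j)\in S$. Matrix groups with patterns of this kind
appear in lattice conditional independence models \citep{Andersson1993} and
in structured natural gradient descent \citep{Lin2021b}. Let $M_S$ denote
$M$ with its entries outside $S$ set to zero. The proof of
Theorem~\ref{thm} also gives the following result (supplement~\ref{S2}).

\begin{corollary}\label{cor}
Let $S$ be transitive. Set $B_{ij}=\partial\mL/\partial A_{ij}$ for
$(i,j)\in S$ and $B_{ij}=0$ otherwise. In both cases, the natural gradient
updates for the constrained family are those of Theorem~\ref{thm} with
$H=(A^\top B)_S$.
\end{corollary}

Block diagonal factors have a transitive pattern. So does the precision
factor used for hierarchical models with $n$ groups of local variables and
one group of global variables,
\begin{equation}\label{eq:T}
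T=\begin{bmatrix}
T_1&&&\\ &\ddots&&\\ &&T_n&\\ T_{g1}&\cdots&T_{gn}&T_g
\end{bmatrix},
\end{equation}
where $T_1,\dots,T_n,T_g$ are lower triangular. For \eqref{eq:T},
Corollary~\ref{cor} recovers Theorem~4 of \citet{Tan2021}, which was proved
there by a further calculation of the Fisher information and a block
inversion.

\section{Conclusion}\label{sec:concl}
For both Cholesky parametrizations of the Gaussian, the Fisher information
maps $AX$ to the lower triangle of $A^{-\top}(X+X^\top)$. Tan's updates for
dense, block diagonal and hierarchical factors all follow from this
identity by substitution. The substitution relies on a transitive sparsity
pattern, so we make no claim about the updates for other patterns, such as
banded ones.

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\noindent{\bf\Large Supplementary material}

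\section{Dense Cholesky factors}\label{S1}

\subsection{Proof of Lemma~\ref{lem}}
The derivative of $\nabla_\mu\ell=\Sigma^{-1}(\theta-\mu)$ in $\mu$ is
$-\Sigma^{-1}$. Its derivatives in $A$ are linear in $\theta-\mu$, so they
have mean zero. Hence $F_\lambda=\blockdiag(\Sigma^{-1},F_A)$, where
$F_A=-\E_q(\nabla^2_{\vech(A)}\ell)$.

Let $z=C^{-1}(\theta-\mu)$ in case (i) and $z=T^\top(\theta-\mu)$ in case
(ii), so that $\E_q(zz^\top)=I_d$. With upper signs for (i) and lower signs
for (ii),
\[
\ell=-\tfrac d2\log(2\pi)\mp\sum_{i=1}^d\log|A_{ii}|-\tfrac12z^\top z .
\]
Keeping $\theta$ and $\mu$ fixed, replace $A$ by $A(I_d+\epsilon X)$, and
let a dot denote the derivative at $\epsilon=0$. Then
$\dot A_{ii}=A_{ii}X_{ii}$, while $\dot z=-Xz$ in case (i) and
$\dot z=X^\top z$ in case (ii). Thus
\[
\dot\ell=\pm(z^\top Xz-\tr X)
=\pm\tr\{(AX)^\top A^{-\top}(zz^\top-I_d)\}.
\]
Since $AX$ is an arbitrary lower triangular direction, the score at every
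$A$ is
\[
\nabla_{\vech(A)}\ell=\pm\vech\{A^{-\top}(zz^\top-I_d)\}.
\]
Differentiate this in the direction $AX$ and take minus the expectation.
The term in which $A^{-\top}$ is differentiated vanishes, because
$zz^\top-I_d$ has mean zero. What remains is
\[
F_A\vech(AX)=\mp\vech\{A^{-\top}\E_q(\dot zz^\top+z\dot z^\top)\}
=\vech\{A^{-\top}(X+X^\top)\},
\]
which is \eqref{eq:key}. \qed

\subsection{Proof of Theorem~\ref{thm}}
For any matrix $M$, the vector $\vech(A^{-\top}M)$ depends on $M$ only
through $\vech(M)$, because an upper triangular matrix times a strictly
upper triangular one is strictly upper triangular. As
$\vech(\dH+\dH^\top)=\vech(H)$, setting $X=\dH$ in \eqref{eq:key} gives
\begin{equation}\label{eq:sub}
F_A\vech(A\dH)=\vech\{A^{-\top}(\dH+\dH^\top)\}
=\vech(A^{-\top}H)=\vech(G).
\end{equation}
This calculation is valid for every matrix $G$, so the square matrix $F_A$
is onto, and hence invertible. Thus $F_A^{-1}\vech(G)=\vech(A\dH)$. With
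the block form of $F_\lambda$, this gives the natural gradient and the
updates.

It remains to match $F_A$ to the notation $\mathfrak{I}(A)$. For lower
triangular $U$ we have $L^\top\vech(U)=\vc(U)$, so the rule
$(P\otimes Q)\vc(M)=\vc(QMP^\top)$ gives
\[
\mathfrak{I}(A)\vech(U)
=\vech\{A^{-\top}(U^\top A^{-\top}+A^{-1}U)\}.
\]
At $U=AX$ this is the right side of \eqref{eq:key}. Hence
$F_A=\mathfrak{I}(A)$. \qed

\section{Sparse Cholesky factors}\label{S2}

\subsection{Proof of Corollary~\ref{cor}}
Let $\mathcal{A}$ be the space of matrices that vanish outside $S$, and let
$\vech_S(M)$ list the entries of $M$ in $S$. By transitivity, $\mathcal{A}$
is closed under multiplication. The injective linear map $X\mapsto AX$
therefore sends $\mathcal{A}$ onto itself. As $I_d\in\mathcal{A}$, it
follows that $A^{-1}\in\mathcal{A}$. For $(i,j)\in S$, the sum
\[
(A^{-\top}M)_{ij}=\sum_{k:\,(k,i)\in S}(A^{-1})_{ki}M_{kj}
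\]
involves only entries with $(k,j)\in S$. Hence $\vech_S(A^{-\top}M)$
depends only on $\vech_S(M)$.

Fixing parameters at zero deletes their rows and columns from the Hessian.
The constrained Fisher information is thus $\blockdiag(\Sigma^{-1},F_S)$,
where $F_S$ is the principal submatrix of $F_A$ indexed by $S$. Now
$A\dH\in\mathcal{A}$, and $\dH+\dH^\top$ agrees with $A^\top B$ on $S$. The
rows of \eqref{eq:key} indexed by $S$ therefore give
\[
F_S\vech_S(A\dH)=\vech_S\{A^{-\top}(\dH+\dH^\top)\}
=\vech_S(A^{-\top}A^\top B)=\vech_S(B).
\]
This holds for every $B\in\mathcal{A}$, so $F_S$ is invertible and the
natural gradient for the factor is $\vech_S(A\dH)$. \qed

\subsection{Hierarchical precision factor}
The pattern $S$ of \eqref{eq:T} is transitive. Indeed, let
$(k,i),(i,j)\in S$, so that $k\ge j$. Either $k$ is a global index, or $k$,
$i$ and $j$ all lie in the same local block. In both cases $(k,j)\in S$.

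Partition $B$ like $T$, with blocks $B_i$, $B_{gi}$ and $B_g$. Theorem~4 of
\citet{Tan2021} states the update with $H=T_d^\top\bar{G}$, where
$T_d=\blockdiag(T_1,\dots,T_n,T_g)$ and $G$ is obtained from $B$ by
replacing each $B_i$ with $G_i=B_i+T_i^{-\top}T_{gi}^\top B_{gi}$. The
$(i,i)$, $(g,i)$ and $(g,g)$ blocks of $T^\top B$ are
\[
T_i^\top B_i+T_{gi}^\top B_{gi}=T_i^\top G_i,\qquad
T_g^\top B_{gi},\qquad T_g^\top B_g .
\]
As $T_i^\top$ is upper triangular,
$\vech(T_i^\top G_i)=\vech(T_i^\top\bar{G}_i)$. Hence $(T^\top B)_S$ and
$T_d^\top\bar{G}$ have the same lower triangle, and the two updates
coincide.

\end{document}
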